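# On Exploration by Batch Reuse in Policy Optimization with Linear Action Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a policy trained only by weighted maximum likelihood on its own trajectories can solve hard exploration problems. We study a variant of Exploratory Conservative Policy Optimization (ECPO) that makes two passes over each batch: one fits a look-ahead policy, and the other reweights the same trajectories toward it. The method computes no bonus, count, value function or model. We prove that, with suitable constant hyperparameters, its last iterate is near-optimal after polynomially many episodes, without a coverage assumption. The result holds for one-layer-softmax policies in finite-horizon problems with finitely many actions whose *effects* are linear in known features. This class strictly contains linear MDPs. The reason is that overfitting in the first pass produces an elliptical exploration bonus in the mean of the second. With the same hyperparameters but independent batches for the two passes, the method fails on a combination lock for exponentially long. Our polynomial has very high degree, so the separation is qualitative.

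## 1 Introduction

Many policy optimization methods alternate between reweighting sampled trajectories and fitting a policy to them [Peters and Schaal, 2007; Abdolmaleki *et al.*, 2018]. Mei *et al.* [2019] proposed that such a method could also explore. Their algorithm, ECPO, lifts the policy using entropy and relative entropy regularization, then projects it with the mean-seeking KL divergence. They showed that the projection is convex for one-layer-softmax policies, and that exact updates improve a surrogate objective. Exact updates, however, see every trajectory, including those of exponentially small probability. Whether a sampled method of this kind can find such trajectories was left open.

The known polynomial guarantees with function approximation take a different route. They assume that the relevant states are already visited, or they compute a measure of uncertainty and steer the agent with it [Agarwal *et al.*, 2020, 2021; Jin *et al.*, 2020; Liu *et al.*, 2023].

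We show that lifting and projecting can be enough, provided the same batch is used twice. A fitted policy overestimates the probability of the actions it was fitted to, most strongly at states unlike the rest of the batch. Importance ratios evaluated on that batch therefore favor trajectories that reach unusual states. A second projection then reinforces the earlier actions that led there.

We compute this bias and find that it is the policy gradient of the log-determinant of the feature covariance. It makes the algorithm ascend a surrogate objective, and all approximate fixed points of the ascent are globally near-optimal. This gives polynomial sample complexity whenever action effects are linear (Theorem 1). Value functions need not be linear, and only the total return of each episode is observed. Two lower bounds show the role of the reused batch (Propositions 1 and 2).

### 1.1 Notation and Problem Setting

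An episode is a trajectory $\rho=(s_1,a_1,\dots,s_H,a_H)$ of an MDP with unknown stochastic transitions and $A\ge2$ actions. The state sets $\mathcal S_1,\dots,\mathcal S_H$ are disjoint and finite, and their sizes enter no bound. We discard unreachable states. The learner observes $\rho$ and a return $R\in[0,1]$ with $\mathbb E[R\mid\rho]=\sum_h r(s_h,a_h)$, where $r\ge0$. Write $J(\pi)=\mathbb E_\pi R$ and $J^*=\max_\pi J(\pi)$.

The learner knows features $\phi(s,a)\in\mathbb R^p$. After centering and rescaling, $\sum_a\phi(s,a)=0$ and $\|\phi(s,a)\|\le1$.

**Assumption 1 (Linear action effects).** *There is $W\ge1$ such that, for every $h$ and every $f:\mathcal S_{h+1}\to[0,1]$, each of the functions $r(s,a)$ and $\mathbb E[f(s_{h+1})\mid s,a]$ on $\mathcal S_h$ has the form*
$$c(s)+\phi(s,a)^\top v,\qquad \|v\|\le W,$$
*where $c$ is an arbitrary function.*

Linear MDPs [Jin *et al.*, 2020], including tabular MDPs, satisfy this with $W=O(\sqrt p)$. The assumption also allows an arbitrary action-independent component in both rewards and transitions.

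For $\theta=(\theta_1,\dots,\theta_H)$ and $s\in\mathcal S_h$, the policy and its sampling version are
$$\pi_\theta(a|s)\propto e^{\theta_h^\top\phi(s,a)},\qquad b_\theta=(1-\xi)\pi_\theta+\xi/A .$$
For a single vector $\vartheta\in\mathbb R^p$, $\pi_\vartheta$ denotes the same softmax. We write $\mathcal H_\theta(s)$ for the entropy of $\pi_\theta(\cdot|s)$, and $\|v\|_F^2=v^\top Fv$.

## 2 One-Pass Lift and Project

At each state, the ECPO lift is proportional to $\pi_\theta^{1-\tau'/\eta}e^{Q/\eta}$. Here $Q$ is a soft action value, $\tau'$ is the entropy temperature, and $\eta$ is the sum of the two temperatures. The first factor is already a one-layer softmax, so we project only the second.

Draw $K$ episodes from $b_\theta$ and set
$$\tilde R_k=R_k+(1-\xi)\tau'\sum_h\mathcal H_\theta(s_h^k),\qquad w_k=e^{\tilde R_k/\eta}. \tag{1}$$
With importance sampling and a ridge penalty $\ell>0$, the mean-seeking projection becomes a weighted logistic regression:
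$$\mathrm{Proj}_h(w,\ell)=\arg\max_{\vartheta\in\mathbb R^p}\ \frac1K\sum_{k=1}^K\frac{w_k\log\pi_\vartheta(a_h^k|s_h^k)}{A\,b_\theta(a_h^k|s_h^k)}-\frac\ell2\|\vartheta\|^2. \tag{2}$$
Multiplying the two factors gives the one-pass update
$$\theta_h\leftarrow(1-\tau'/\eta)\,\theta_h+\mathrm{Proj}_h(w,\lambda_0). \tag{3}$$

The mean-seeking direction does not explore by itself. Consider the *lock* with secret $\sigma\in\{\pm1\}^H$. The actions are $\pm1$. The agent starts alive and stays alive only while $a_h=\sigma_h$. Its return is $1$ if all $H$ actions are correct, and $0$ otherwise. With $\phi(\text{alive},a)=a$ and $\phi(\text{dead},a)=0$, Assumption 1 holds with $p=W=1$, and $J^*=1$.

**Proposition 1.** *Let $\tau'=0$. For any initialization and any values of the other hyperparameters, there is a lock on which $T$ iterations of Eq. (3) give $\mathbb E\,J(\pi_{\theta^{(T)}})\le(KT+1)2^{-H}$.*

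Section 4 treats the positive entropy temperature used in our main theorem.

## 3 Look-Ahead Policy Optimization

We make one change to Eq. (3). Before updating, we take a long and more strongly regularized trial step. We then estimate the lift for the trial policy from the batch already in hand. This is an extragradient step with a shared sample.

### 3.1 Learning Algorithm

**Algorithm 1** Look-ahead ECPO

**Input:** $\theta^{(0)}$ and hyperparameters $\eta,\tau',\xi,\lambda,\lambda_0,\gamma,K,T$. Repeat $T$ times:

1. Sample $K$ episodes from $b=b_\theta$ and compute $w$ by Eq. (1).
2. **(Look ahead)** For each $h$, let $\Delta_h=\gamma\,\mathrm{Proj}_h(w,\lambda)$, and let $b'(a|s)\propto b(a|s)\,e^{\Delta_h^\top\phi(s,a)}$ on $\mathcal S_h$.
3. **(Lift)** For each $h$ and $k$, let
$$w'_{h,k}=w_k\prod_{j>h}\frac{b'(a_j^k|s_j^k)}{b(a_j^k|s_j^k)}.$$
4. **(Project)** For each $h$, let $\vartheta_h=\mathrm{Proj}_h(w'_h,\lambda_0)$ and set $\theta_h\leftarrow(1-\tau'/\eta)\theta_h+\vartheta_h$.

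Step 3 is the usual importance correction for following $b'$ after step $h$. An iteration solves $2H$ strongly convex problems, and only $\theta$ is kept afterwards.

### 3.2 Analysis of Look-Ahead ECPO

All hyperparameters are fixed powers of one integer $M$:
$$\begin{gathered}\xi=\tau'=M^{-1},\qquad\lambda=M^{-3},\qquad\lambda_0=M^{-90},\\ \gamma=M^c,\qquad K=\gamma^6,\qquad\eta=\frac{K}{\gamma M^2},\qquad T=M^{85}\eta .\end{gathered} \tag{4}$$

**Theorem 1.** *There are absolute integer constants $c$ and $M_0\ge100$ with the following property. Suppose Assumption 1 holds, $\varepsilon\in(0,1)$, $M\ge M_0AHpW^2/\varepsilon$ and $\max_h\|\theta_h^{(0)}\|\le M$. Then Algorithm 1 with the choices in Eq. (4) satisfies*
$$J(\pi_{\theta^{(T)}})\ge J^*-\varepsilon$$
*with probability at least $1-e^{-M}$.*

For failure probability $\delta$, the number of episodes is thus polynomial in $A,H,p,W,1/\varepsilon,\log(1/\delta)$ and $\|\theta^{(0)}\|$. The initial policy may already have collapsed onto wrong actions. The proof also allows an error of norm $1/K$ in each projection.

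The four lemmas below assume the hypotheses of Theorem 1. We write $O^*(y)$ for a quantity of norm at most $M^ky$, where $k$ is an absolute constant *that does not depend on $c$*.

Fix $\theta$ and let $d_h$ be the law of $s_h$ under $b_\theta$. Define
$$C(s)=\frac1A\sum_a\phi(s,a)\phi(s,a)^\top,\qquad F_h=\mathbb E_{d_h}C(s),\qquad G_h=(F_h+\lambda I)^{-1},$$
$$\mu=\frac{\eta\gamma}{K}=M^{-2},\qquad\beta(s)=\mu\operatorname{tr}\big(G_hC(s)\big)\quad\text{for }s\in\mathcal S_h .$$
The function $\beta$ is an elliptical bonus, and it appears only in the analysis. Its soft value functions are
$$\begin{aligned}Q(s,a)&=r(s,a)+\mathbb E[V(s_{h+1})\mid s,a],\\ V(s)&=\beta(s)+(1-\xi)\tau'\mathcal H_\theta(s)+\textstyle\sum_ab_\theta(a|s)Q(s,a),\end{aligned} \tag{5}$$
with $V=0$ after step $H$. Since $0\le\beta\le\mu/\lambda=M$, we have $0\le V\le2+HM$. Assumption 1 then gives
$$Q(s,a)=c(s)+\phi(s,a)^\top v_h\quad\text{on }\mathcal S_h,\qquad\|v_h\|\le M^2,$$
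where we take $v_h$ of least norm.

The first lemma says that the second pass estimates $v_h$, bonus included.

**Lemma 1 (Implicit bonus).** *In an iteration started at any $\theta$, there is an event $\mathcal E$ of probability at least $1-e^{-M^2}$ on which every $\vartheta_h$ is $O^*(K^{-1/2})$, and*
$$\eta\,\mathbb E[\vartheta_h\mathbf 1_{\mathcal E}]=(F_h+\lambda_0I)^{-1}F_hv_h+O^*(1/\gamma).$$

This drift accumulates faster than the sampling noise. Let
$$f_h(\theta)=(F_h+\lambda_0I)^{-1}F_hv_h-\tau'\theta_h .$$

**Lemma 2 (Tracking).** *With probability at least $1-e^{-M}$, there is a piecewise linear path $x$ on $[0,M^{85}]$ with $x(0)=\theta^{(0)}$ such that, for all $h$, all $i\le T$ and almost all $t$,*
$$\|x_h(t)\|\le2M^3,\qquad\|x(i/\eta)-\theta^{(i)}\|\le\lambda_0,\qquad\|\dot x(t)-f(x(t))\|\le\lambda_0 .$$

Up to the small ridge $\lambda_0$, the field $f$ is a natural gradient of the surrogate
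$$L(\theta)=\mathbb E_{b_\theta}\tilde R+\mu\sum_h\log\det(I+F_h/\lambda).$$

**Lemma 3 (Surrogate).** *Let $e_h=v_h-\tau'\theta_h$ and $F_h^\pi=\mathbb E_{d_h}\mathrm{Cov}_{a\sim\pi_\theta}\,\phi(s,a)$. Then*
$$\nabla_{\theta_h}L=(1-\xi)F_h^\pi e_h,\qquad0\le L(\theta)-J(b_\theta)\le\varepsilon/50 .$$

Finally, a small residual on the policy's *own* states implies global near-optimality. No distribution mismatch coefficient appears.

**Lemma 4 (Fixed points).** *If $\|e_h\|_{F_h}\le\kappa$ for all $h$, then*
$$J^*-J(b_\theta)\le H\left(\xi+\tau'\log A+\mu p+\frac{2AW^2\lambda}{\mu}+\frac{2\sqrt A\,\kappa}{\xi\lambda}\right).$$
*For $\kappa=M^{-5}$, the right side is at most $7\varepsilon/100$.*

Entropy and batch reuse have separate roles. Entropy makes the logits forget old values, so a path that moves slowly must have a small residual. Batch reuse ensures that a small residual cannot occur at a poor policy.

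## 4 Ablation Study

We keep the hyperparameters in Eq. (4), including the entropy temperature and the uniform mixing, and consider two changes.

**No look-ahead.** Set $b'=b$, which gives Eq. (3).

**No reuse.** Compute Step 2 from an independent batch of $K$ episodes of $b$.

**Proposition 2.** *Consider the lock with $\sigma=(1,\dots,1)$ and $\theta^{(0)}=0$. Let $M$ satisfy the condition of Theorem 1 and $M^{181}\le2^{H-1}$. Under either change, for every $n\ge1$, with probability at least $1-ne^{-M}$,*
$$J(\pi_{\theta^{(i)}})\le2^{1-H}\qquad\text{for all }i\le nT .$$

For fixed $\varepsilon$ and large $H$, both conditions hold with $M=\Theta(H)$. Algorithm 1 then solves the lock in polynomially many episodes, while both variants fail for exponentially many.

## 5 Related Work

Mean-seeking projections are used in reward-weighted regression, MPO and ECPO, and more recently in FERPO [Sanokowski *et al.*, 2026]. Chan *et al.* [2022] study their policy improvement properties. These works give no sample complexity bound for exploration. Standard global guarantees for policy gradient methods use accurate values at all states or a distribution mismatch coefficient [Kakade and Langford, 2002; Agarwal *et al.*, 2021; Cen *et al.*, 2022]. Lock examples like that of Proposition 1 are classical in this literature.

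PC-PG [Agarwal *et al.*, 2020], ENIAC [Feng *et al.*, 2021] and Optimistic NPG [Liu *et al.*, 2023] remove the mismatch coefficient through explicit bonuses. Optimistic NPG is the closest, since it can run purely on-policy. Lin *et al.* [2026] combine an optimistic critic with log-linear policies. Randomized value functions use noise scaled by an inverse covariance [Zanette *et al.*, 2020]. In linear MDPs, these methods have far better rates than ours. Attias *et al.* [2026] prove that policy optimization needs no bonus in stochastic contextual bandits, where actions do not affect future states.

We know of no earlier polynomial guarantee in linear MDPs, without coverage, for a method that has neither an uncertainty estimate nor a critic. Assumption 1 is a sequential version of the semiparametric bandit model of Krishnamurthy *et al.* [2018]. Guarantees that require realizable action values do not apply to it, although policy cover methods that regress advantages could plausibly be adapted.

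Several ingredients are borrowed. The extragradient step is due to Korpelevich [1976]. Mishchenko *et al.* [2020] share the sample between its two stages, and Hsieh *et al.* [2020] lengthen the first stage. In-sample likelihood bias goes back to Akaike [1974], and its importance sampling form is called propensity overfitting [Swaminathan and Joachims, 2015]. Second-order expansions of repeated steps reveal implicit objectives in Reptile and in sharpness-aware minimization [Nichol *et al.*, 2018; Wen *et al.*, 2023]. Ash *et al.* [2022] estimate elliptical bonuses by deliberately regressing on noise. Concave functions of the occupancy serve as explicit exploration objectives in Hazan *et al.* [2019] and Ridel and Cohen [2026]. The proof of Lemma 4 uses recursively clipped occupancies, as in Huang *et al.* [2023].

## 6 Conclusion and Future Work

When action effects are linear, two weighted likelihood fits per step on a shared batch suffice for exploration with polynomially many episodes. The finite-sample bias of the importance weights provides the exploration signal.

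The theorem concerns Algorithm 1, and not the original ECPO. The degree of our polynomial runs into the thousands, and we have not tried to reduce it. It remains open whether the effect is useful at practical batch sizes, whether one ridge parameter suffices, and what happens when parameters are shared across steps.

## A Proofs

The constant $c$ is chosen large first, and $M_0$ afterwards. Write $b=b_\theta$, and let $\hat{\mathbb E}$ denote the average over the batch. Define
$$u_h=\frac1{A\,b(a_h|s_h)}\le M,\qquad z_h=u_h\,\phi(s_h,a_h),$$
$$Z=\sum_j\big[r(s_j,a_j)+(1-\xi)\tau'\mathcal H_\theta(s_j)+\beta(s_j)\big]\in[0,M^2].$$
Because the features are centered, $z_h$ has mean zero given the trajectory up to $s_h$. Terms of $Z$ determined by that part of the trajectory therefore contribute nothing to $\mathbb E[z_hZ]$. Hence
$$\mathbb E[z_hZ]=\mathbb E[z_hQ(s_h,a_h)]=\mathbb E_{d_h}\frac1A\sum_a\phi(s,a)Q(s,a)=F_hv_h. \tag{6}$$
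Also, $\mathbb E[u_hC(s_h)]=F_h$.

### A.1 Proof of Proposition 1

Draw $\sigma$ uniformly, and append one test episode from $\pi_{\theta^{(T)}}$. Consider the run in which every observed return is replaced by $0$. All weights then equal $1$, so the update of $\theta_h$ uses only data from step $h$.

By induction on $h$, the states and actions at steps up to $h$, in all episodes, are functions of $\sigma_1,\dots,\sigma_{h-1}$ and the learner's randomness. An episode that is alive at step $h$ thus survives that step with probability $1/2$. Each episode succeeds with probability $2^{-H}$.

The true run agrees with this run until the first success. By a union bound, its test episode succeeds with probability at most $(KT+1)2^{-H}$. Some fixed $\sigma$ does no better than this average. ∎

### A.2 Proof of Lemma 1

**The good event.** For a deterministic $\Delta\in\mathbb R^{pH}$, let $\varrho_h(\Delta)$ be the product of ratios in Step 3. Each factor has logarithm
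$$\Delta_j^\top\phi(s_j,a_j)-\log\sum_ab(a|s_j)e^{\Delta_j^\top\phi(s_j,a)},$$
whose first three derivatives are bounded by absolute constants. So, uniformly over trajectories and over $\|\Delta\|\le1/H$,
$$\varrho_h(\Delta)=1+\sum_{j>h}g_j^\top\Delta_j+\Delta^\top B_h\Delta+O^*(\|\Delta\|^3). \tag{7}$$
Here $g_j=\phi(s_j,a_j)-\sum_ab(a|s_j)\phi(s_j,a)$, and $B_h=O^*(1)$ is a symmetric matrix depending on the trajectory. For every deterministic $\Delta$, we have $\mathbb E[\varrho_h(\Delta)\mid s_h,a_h]=1$. Differentiating shows that $g_j$ for $j>h$, and $B_h$, have mean zero given $(s_h,a_h)$.

Let $\mathcal E$ be the event that, for all $h$ and all $j>h$, the batch averages of
$$z_h,\quad\tilde Rz_h,\quad u_hC(s_h),\quad z_hg_j^\top,\quad u_hC(s_h)\otimes g_j,\quad z_h\otimes B_h$$
are within $O^*(K^{-1/2})$ of their means. The first and the last three have mean zero. There are $O^*(1)$ coordinates, each bounded by $O^*(1)$. Hoeffding's inequality therefore lets us choose the hidden exponent so that $\Pr(\mathcal E)\ge1-e^{-M^2}$.

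We now work on $\mathcal E$, using $1/\eta=O^*(\gamma/K)$ and $\gamma^3=\sqrt K$.

**Linearizing the projection.** Let $\ell\in\{\lambda,\lambda_0\}$. Suppose positive weights $\omega=O^*(1)$ satisfy
$$\hat{\mathbb E}[\omega z_h]=O^*(K^{-1/2}),\qquad\hat{\mathbb E}[\omega u_hC(s_h)]=F_h+O^*(K^{-1/2}). \tag{8}$$
The objective in Eq. (2) is $\ell$-strongly concave and has gradient $\hat{\mathbb E}[\omega z_h]$ at zero. Its maximizer $\vartheta$ is therefore $O^*(K^{-1/2})$. Since $\mathbb E_{a\sim\pi_\vartheta}\phi(s,a)=C(s)\vartheta+O(\|\vartheta\|^2)$, the first-order condition reads
$$\hat{\mathbb E}[\omega z_h]=\big(\hat{\mathbb E}[\omega u_hC(s_h)]+\ell I\big)\vartheta+O^*(1/K).$$
Consequently,
$$\mathrm{Proj}_h(\omega,\ell)=(F_h+\ell I)^{-1}\hat{\mathbb E}[\omega z_h]+O^*(1/K). \tag{9}$$
An optimization error of norm $1/K$ is absorbed in the remainder.

**First pass.** The weights $w=1+O^*(\gamma/K)$ satisfy Eq. (8). Thus
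$$\Delta_j=\gamma G_j\hat{\mathbb E}z_j+O^*(\gamma^2/K). \tag{10}$$
In particular, $\Delta=O^*(\gamma/\sqrt K)=O^*(\gamma^{-2})$. For large $c$ its norm is at most $1/H$, so Eq. (7) applies.

**Second pass.** Multiplying Eq. (7) by $e^{\tilde R/\eta}$ gives
$$w'_h=1+\tilde R/\eta+\sum_{j>h}g_j^\top\Delta_j+\Delta^\top B_h\Delta+O^*(1/K).$$
Average this against $u_hC(s_h)$. The three middle terms contribute $O^*(\gamma^2/K)$, so the second condition in Eq. (8) holds.

Now average it against $z_h$. The quadratic term contributes $O^*(\gamma^2K^{-3/2})$, and so does the remainder in Eq. (10). Hence $\hat{\mathbb E}[w'_hz_h]=Y_h+O^*(1/K)$, where
$$Y_h=\hat{\mathbb E}z_h+\frac1\eta\mathbb E[\tilde Rz_h]+\gamma\sum_{j>h}\hat{\mathbb E}[z_hg_j^\top]\,G_j\,\hat{\mathbb E}z_j. \tag{11}$$
On $\mathcal E$, $Y_h=O^*(K^{-1/2})$. So Eq. (9) yields
$$\vartheta_h=(F_h+\lambda_0I)^{-1}Y_h+O^*(1/K)=O^*(K^{-1/2}).$$

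**The mean.** The last term of Eq. (11) is a double sum over episodes. Pairs of distinct episodes are independent and centered, so only the $K$ diagonal pairs have nonzero mean. By centering of the features,
$$\mathbb E[g_j^\top G_jz_j\mid s_1,a_1,\dots,s_j]=\frac1A\sum_a\phi(s_j,a)^\top G_j\phi(s_j,a)=\frac{\beta(s_j)}\mu .$$
Since $\eta\gamma/K=\mu$, Eq. (6) gives the exact identity
$$\eta\,\mathbb EY_h=\mathbb E\Big[z_h\Big(\tilde R+\sum_{j>h}\beta(s_j)\Big)\Big]=F_hv_h .$$
We always have $\eta Y_h=O^*(K)$. Restricting its mean to $\mathcal E$ therefore changes it by $O^*(Ke^{-M^2})$, which is $O^*(1/\gamma)$ for large $M_0$. Finally, $\eta\cdot O^*(1/K)=O^*(1/\gamma)$. ∎

### A.3 Proof of Lemma 2

The field $f$ is globally $O^*(1)$-Lipschitz. Indeed, $\|\nabla_{\theta_h}\log b_\theta\|\le2$, so the trajectory law is $O^*(1)$-Lipschitz in $\ell_1$. The functions $F_h$, $\beta$, $z_h$ and $\mathcal H_\theta$ are also $O^*(1)$-Lipschitz. Eq. (6) then gives the claim.

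Let $\mathcal E_i$ be the event of Lemma 1 at iteration $i$, and let $\vartheta^{(i)}$ collect the projections in Step 4. Let $\zeta_i$ be $\vartheta^{(i)}\mathbf 1_{\mathcal E_i}$ minus its conditional mean given the past. These are martingale differences of size $O^*(K^{-1/2})$. Apply Azuma's inequality to each coordinate and take a union bound. For large $M_0$, with probability at least $1-e^{-M}$, all the events $\mathcal E_i$ hold and
$$\max_{i\le T}\Big\|\sum_{k<i}\zeta_k\Big\|=O^*\big(\sqrt{T/K}\big)=O^*(\gamma^{-1/2}).$$

Set $y^{(i)}=\theta^{(i)}-\sum_{k<i}\zeta_k$. Lemma 1 and the Lipschitz bound give
$$y^{(i+1)}=y^{(i)}+\eta^{-1}\big[f(y^{(i)})+O^*(\gamma^{-1/2})\big].$$
Because $\|f_h(y)+\tau'y_h\|\le M^2$, for large $c$ we get
$$\|y_h^{(i+1)}\|\le(1-\tau'/\eta)\|y_h^{(i)}\|+2M^2/\eta .$$
By induction, $\|y_h^{(i)}\|\le2M^3$.

Let $x$ interpolate the points $x(i/\eta)=y^{(i)}$ linearly. Each segment has length $O^*(1/\eta)$, so $\dot x=f(x)+O^*(\gamma^{-1/2})$. For large $c$, both $O^*(\gamma^{-1/2})$ errors are at most $\lambda_0$. ∎

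### A.4 Proof of Lemma 3

The differential of $\mu\log\det(I+F_h/\lambda)$ is $\mu\operatorname{tr}(G_h\,\mathrm dF_h)$. This is the differential of $\mathbb E_{d_h}\beta$ with $\beta$ held fixed. Differentiating Eq. (5) with $\beta$ fixed therefore gives
$$\nabla_{\theta_h}L=(1-\xi)\,\mathbb E_{d_h}\Big[\sum_a\nabla\pi_\theta(a|s)\,Q(s,a)+\tau'\nabla\mathcal H_\theta(s)\Big].$$
The two terms in brackets equal $\mathrm{Cov}_{\pi_\theta}(\phi)\,v_h$ and $-\tau'\mathrm{Cov}_{\pi_\theta}(\phi)\,\theta_h$. This proves the gradient formula. Moreover,
$$0\le L-J(b_\theta)\le\tau'H\log A+\mu pH\log(1+M^3)\le\varepsilon/50 .\qquad∎$$

### A.5 Proof of Lemma 4

Let $\pi^*$ be an optimal Markov policy and put $b^*=(1-\xi)\pi^*+\xi/A$. Then $J(b^*)\ge J^*-\xi H$. For a function of $(s,a)$, a policy subscript denotes its average over actions under that policy.

**One-step comparison.** Let $E(s)=2\max_a|\phi(s,a)^\top e_h|$, so that $\mathbb E_{d_h}E\le2\sqrt A\,\kappa$. At each state,
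$$\sum_a(\pi^*-\pi_\theta)\,\phi^\top\theta_h=\sum_a(\pi^*-\pi_\theta)\log\pi_\theta\le\mathcal H_\theta .$$
Since $v_h=e_h+\tau'\theta_h$, it follows that $Q_{b^*}-Q_b\le E+(1-\xi)\tau'\mathcal H_\theta$. By Eq. (5),
$$V\ge\beta+Q_{b^*}-E. \tag{12}$$

**Clipping the comparator.** Let $N=1/(\xi\lambda)$ and $\tilde d_1=d_1$. Let $q_{h+1}$ be the measure obtained from $\tilde d_h$ by one step of $b^*$, and define
$$\tilde d_{h+1}=\min(q_{h+1},Nd_{h+1}).$$
Let $m_h$ be the mass removed by this minimum.

Integrate Eq. (12) against $\tilde d_h$ and sum over $h$. Using $V\ge0$ and $\tilde d_h\le Nd_h$, we obtain
$$\mathbb EV(s_1)\ge\sum_h\langle\tilde d_h,\beta+r_{b^*}\rangle-2HN\sqrt A\,\kappa .$$
Each unit of removed mass forfeits at most one unit of reward. Therefore
$$\mathbb EV(s_1)\ge J(b^*)+\sum_h\langle\tilde d_h,\beta\rangle-\sum_{h<H}m_h-2HN\sqrt A\,\kappa. \tag{13}$$

**The bonus pays for the removed mass.** Fix $h<H$ and let $U=\{s':q_{h+1}(s')>Nd_{h+1}(s')\}$. Then $d_{h+1}(U)\le1/N$. By Assumption 1,
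$$P(s,a):=\Pr(s_{h+1}\in U\mid s,a)=c(s)+\phi(s,a)^\top y,\qquad\|y\|\le W .$$
The quantity $y^\top C(s)y$ is the variance of $P(s,\cdot)\in[0,1]$ under a uniform action, so it is at most the corresponding mean. As $b\ge\xi/A$,
$$y^\top F_hy\le d_{h+1}(U)/\xi\le\lambda .$$
Thus $y^\top(F_h+\lambda I)y\le2\lambda W^2$. Also, $\phi^\top G_h\phi\le A\beta(s)/\mu$ for every action. The Cauchy–Schwarz and AM–GM inequalities give
$$P_{b^*}(s)-P_b(s)\le2\max_a|\phi(s,a)^\top y|\le2\sqrt{\beta(s)\,\frac{2AW^2\lambda}\mu}\le\beta(s)+\frac{2AW^2\lambda}\mu .$$
Since $Nd_{h+1}(U)\ge\langle\tilde d_h,P_b\rangle$, we conclude that
$$m_h=q_{h+1}(U)-Nd_{h+1}(U)\le\langle\tilde d_h,P_{b^*}-P_b\rangle\le\langle\tilde d_h,\beta\rangle+\frac{2AW^2\lambda}\mu. \tag{14}$$

**Conclusion.** On the policy's own states, $\mathbb E_{d_h}\beta=\mu\operatorname{tr}(G_hF_h)\le\mu p$. Hence
$$\mathbb EV(s_1)\le J(b)+\tau'H\log A+\mu pH .$$
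Combining this with Eqs. (13) and (14) proves the bound. The numerical claim follows from Eq. (4) and $M\ge100AHpW^2/\varepsilon$. ∎

### A.6 Proof of Theorem 1

Work on the event of Lemma 2, and evaluate all quantities along $x(t)$. Write
$$\dot x_h=v_h-\tau'x_h+n_h. \tag{15}$$
The vector $n_h$ is within $\lambda_0$ of $-\lambda_0(F_h+\lambda_0I)^{-1}v_h$. Therefore
$$\|n_h\|\le2M^2,\qquad\|n_h\|_{F_h}\le\tfrac12\sqrt{\lambda_0}\,M^2+\lambda_0\le M^{-43}.$$

**(Approximate monotonic improvement)** Let $\nu^2=\sum_h\|\dot x_h\|_{F_h^\pi}^2$. Lemma 3 and $F_h^\pi\preceq AF_h$ give
$$\frac{\mathrm dL}{\mathrm dt}=(1-\xi)\sum_h(\dot x_h-n_h)^\top F_h^\pi\dot x_h\ge\frac{\nu^2}4-HA\,M^{-86}. \tag{16}$$
Over the whole path, the last term integrates to $HA/M\le\varepsilon/100$. Since $0\le L\le2$, we get $\int\nu^2\,\mathrm dt\le9$.

**(A slow interval)** Divide $[0,M^{85}]$ into $M^{83}$ intervals of length $M^2$. On one of them, say $[t_0,t_1]$, we have $\int\nu^2\,\mathrm dt\le9M^{-83}$.

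Let $\mathbb P_t$ be the trajectory law under $b_{x(t)}$. Its speed in $\ell_1$ is at most $\sum_h\mathbb E_{d_h}\|\dot b(\cdot|s)\|_1\le\sqrt H\,\nu$. By Cauchy–Schwarz, for $t\in[t_0,t_1]$,
$$\|\mathbb P_t-\mathbb P_{t_1}\|_1\le\sqrt{9HM^{-81}}\le\alpha:=M^{-40}.$$

**(Values vary little on this interval)** Between times $t$ and $t_1$:

- $F_h$ changes by at most $\alpha$ in operator norm, so $\beta$ changes by at most $\mu\alpha/\lambda^2=M^4\alpha$.
- $b(\cdot|s_h)$ changes by at most $2\alpha$ in $\ell_1$, on average under $\mathbb P_{t_1}$.
- Consequently, $z_h$ changes by at most $2AM^2\alpha$ on average.
- The entropy at $s_h$ changes by at most $2\sqrt{A\alpha}$ on average. This uses $|a\log a-a'\log a'|\le\sqrt{|a-a'|}$ on $[0,1]$, which follows from $\int_0^1(1+\log a)^2\,\mathrm da=1$.

Insert these bounds in Eq. (6), using $\|z_h\|\le M$ and $Z\le M^2$. The vector $F_hv_h$ changes by at most
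$$M^3\alpha+HM^5\alpha+2AM^4\alpha+2H\sqrt{A\alpha}\le M^6\sqrt\alpha .$$
Put $F=F_h(t_1)$ and $D=v_h(t)-v_h(t_1)$. Then $\|FD\|\le M^6\sqrt\alpha+M^2\alpha$ and $\|D\|\le2M^2$. Hence
$$\|D\|_F^2\le4M^8\sqrt\alpha=4M^{-12}.$$
Likewise, $\|n_h(t)\|_F^2\le M^{-86}+4M^4\alpha\le M^{-12}$.

**(An approximate fixed point)** Solve the linear equation (15) on $[t_0,t_1]$. Since $\tau'(t_1-t_0)=M$,
$$\begin{aligned}-e_h(t_1)={}&e^{-M}\big(\tau'x_h(t_0)-v_h(t_1)\big)\\&+\int_{t_0}^{t_1}\tau'e^{-\tau'(t_1-t)}\big(v_h(t)-v_h(t_1)+n_h(t)\big)\,\mathrm dt .\end{aligned}$$
So for every $h$,
$$\|e_h(t_1)\|_F\le3M^2e^{-M}+3M^{-6}\le M^{-5}.$$
Lemmas 3 and 4 now give $L(x(t_1))\ge J^*-7\varepsilon/100$.

**(The last iterate)** By Eq. (16), $L$ falls by at most $\varepsilon/100$ after $t_1$. Lemma 3 then gives $J(b_{x(M^{85})})\ge J^*-\varepsilon/10$. Replacing $x(M^{85})$ by $\theta^{(T)}$ costs at most $2H\lambda_0$. Removing the uniform mixing costs at most $\xi H$. The total loss is less than $\varepsilon$. ∎

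### A.7 Proof of Proposition 2

Without look-ahead, the last term of Eq. (11) is absent. Without reuse, we define $\mathcal E$ for both batches. The two averages in that term are then independent and centered, so the term has mean zero. In either case, the proofs of Lemmas 1 and 2 apply with $\beta$ replaced by $0$.

Let $x$ be the resulting path and $y=\max_h|x_h|$. Suppose $y\le1/(2H)$. At an alive state, the correct action has probability at most $(1+y)/2$ under both $\pi_x$ and $b_x$. Both policies therefore have value at most $2^{1-H}$.

Split $v_h$ into its reward and entropy parts. By Eq. (6), the reward part contributes at most
$$|\mathbb E[z_hR]|/\lambda_0\le2^{1-H}M/\lambda_0\le\lambda_0$$
to $f_h$. Every state has entropy within $y^2/2$ of $\log2$, so the entropy part contributes at most $\tau'Hy^2/4\le\tau'y/8$. Thus, almost everywhere while $y\le1/(2H)$,
$$\dot y\le-\tau'y/2+2\lambda_0 .$$

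If $y(0)\le1/(4H)$, it follows that $y(t)\le e^{-\tau't/2}y(0)+4M\lambda_0$ along the whole path. The iterates are within $\lambda_0$ of the path. So all $T$ of them have coordinates at most $1/(2H)$ in absolute value, and the last has coordinates at most $1/(4H)$.

The argument can therefore be restarted from $\theta^{(T)}$. A union bound over $n$ consecutive runs completes the proof. ∎
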